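# Posted Tolls and Carpool Passes for High Occupancy Toll Lanes with Independent Traveler Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we ask whether a posted toll is the best way to sell access to a High Occupancy Toll (HOT) lane. We take the single-segment model of Pulyassary, Yang, Zhang and Wu, and let the authority offer any menu of priced lotteries over its three actions. The ordinary lanes and carpooling must remain available for free. Suppose that value of time and carpool disutility are independent, the first with a nondecreasing generalized hazard rate and the second with a nondecreasing hazard rate. We prove that no menu then earns more in equilibrium than the best posted toll. Without independence, the ratio can be arbitrarily large. For uniform preferences, menus without subsidies, and a convex latency function common to both lanes, we also determine how to attain the Pareto front of travel time and revenue. It suffices to offer one pass, which has a price and requires carpooling on a fixed fraction of trips. Revenue is maximized when the fraction is zero, and travel time is minimized when the price is zero.

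## 1 INTRODUCTION

A High Occupancy Toll (HOT) lane admits carpools for free and sells its remaining space to solo drivers at a posted price. Electronic tolling makes many other arrangements possible. An operator can raffle access, sell permits that are valid on some days only, reward carpool trips with discounted solo trips, or pay travelers to stay out of the lane. Such arrangements can separate two travelers who would pay the same toll for different reasons: one would otherwise sit in traffic, and the other would otherwise carpool.

Our aim is to find out when these arrangements improve on a posted toll. We use the model of Pulyassary, Yang, Zhang and Wu [1], in which travelers differ in value of time and in carpool disutility. We replace its toll by an arbitrary menu of priced lotteries over the three actions, and keep the two free options. The result is a two-dimensional screening problem in which the good for sale, the time saved in the HOT lane, is determined in equilibrium.

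Our first result concerns revenue. Suppose that the two preference parameters are independent and satisfy standard hazard rate conditions. Then no menu earns more than the best posted toll, even if it may pay subsidies (Theorem 1). This holds for every capacity allocation and needs no convexity of the latencies. If only independence is dropped, menus can earn arbitrarily many times as much (Proposition 1).

Our other results concern the tradeoff between revenue and average travel time, under the uniform preferences of [1] and without subsidies. Here posted tolls are not enough, but one more parameter is. A *carpool pass* has a price, and gives use of the HOT lane to a traveler who carpools on a stated fraction of trips. When both lanes share a convex latency function, every menu is matched or beaten in both objectives by a single carpool pass (Theorem 2). Moreover, whenever somebody pays a posted toll, a pass with price zero makes both lanes strictly faster (Theorem 3). We illustrate this with the I-880 parameters of [1].

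*Related Literature.* Carpool lanes and their pricing are analyzed in [3, 4]. The paper [1] combines both kinds of heterogeneity with congestion, characterizes the equilibrium, and computes a Pareto front over tolls and capacity allocations. Its sequel [2] treats general densities, several segments and several occupancy levels. Both optimize over posted tolls only. Schemes that ration road use across days [5] or issue express lane credits [6] have been studied as particular policies. We optimize over all menus.

A posted price is optimal for a buyer with one private parameter [7, 8]. With several parameters, lotteries can help even under independence [9, 10], and their gain is unbounded under correlation [11, 12]. Proposition 1 is in the spirit of these examples. The closest positive result that we know is due to Gonczarowski, Immorlica, Li and Lucier [13], who study buyers with private outside options as in [14]. They prove that a posted price is optimal if the outside option is independent of a suitably regular value, or is a concave function of the value.

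Our setting differs in three ways. A traveler who values the time saving at $v$ and has carpool disutility $\gamma$ has outside option $(v-\gamma)^+$, which meets neither condition. Our menus can also make carpooling part of a lottery, and so screen on $\gamma$ directly. Finally, $v$ depends on the menu through congestion.

## 2 Model

Consider one highway segment with demand $D>0$ and occupancy requirement $A\ge2$. A fraction $\rho\in(0,1)$ of the capacity is allocated to the HOT lanes. We fix $\rho$; since our comparisons hold for each $\rho$, they also hold when it is optimized. As in [1], the latencies $C_o$ and $C_h$ of the ordinary and HOT lanes satisfy:

- **(A1)** $C_o$ and $C_h$ are continuous and strictly increasing in the vehicle flow.
- **(A2)** $C_o(0)=C_h(0)$.

Travelers are nonatomic. Their value of time $\beta>0$ and carpool disutility $\gamma>0$ have a joint density. There are three actions: take the ordinary lane, carpool in the HOT lane, or drive alone in the HOT lane. We denote their population shares by $\sigma_o$, $s$ and $q$, respectively. The vehicle flows and the latency difference are
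$$x_o=(1-q-s)D,\qquad x_h=(q+s/A)D,\qquad C_\delta(q,s)=C_o(x_o)-C_h(x_h).$$
We have $C_\delta(0,0)>0>C_\delta(1,0)$. Since $q+s/A=(1-1/A)q+(q+s)/A$,
$$q'\le q\ \text{ and }\ q'+s'\le q+s\quad\Longrightarrow\quad C_\delta(q',s')\ge C_\delta(q,s),\tag{1}$$
with strict inequality unless $(q',s')=(q,s)$.

A *pass* $(o,y,w,p)$ assigns the three actions, in the order above, with probabilities $o,y,w$ summing to one, and has a price $p\in\mathbb R$. The probabilities can also be read as fractions of days, staggered across travelers so that aggregate flows are constant.

A *menu* is a compact set of passes that contains the free options $(1,0,0,0)$ and $(0,1,0,0)$. It is *subsidy-free* if all its prices are nonnegative. Any scheme that assigns passes according to travelers' reported preferences amounts to a menu, namely the set of passes obtainable by some report.

If the latency difference is $\delta$, a pass costs its holder $\beta C_h+\beta\delta\,o+\gamma y+p$.

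**Definition 1.** A *Wardrop equilibrium* of a menu consists of a number $\delta$ and a measurable choice of pass by each traveler, such that each choice minimizes $\beta\delta\,o+\gamma y+p$ over the menu, and
$$\delta=C_\delta(q,s),\qquad\text{where } q=\mathbb E[w],\quad s=\mathbb E[y].$$

The revenue per traveler and the average travel time are
$$R=\mathbb E[p],\qquad T=\sigma_oC_o(x_o)+(1-\sigma_o)C_h(x_h).$$

For $k\in[0,1]$ and $p\ge0$, let $M(k,p)$ be the menu consisting of the free options and the *carpool pass* $(0,k,1-k,p)$. The posted toll $\tau$ of [1] is $M(0,\tau)$. For $k<1$, the pass can be run as a non-tradable credit scheme: each solo HOT trip costs $k/(1-k)$ carpool trips and a toll of $p/(1-k)$.

## 3 Equilibrium characterization

Given a menu and $\delta>0$, write $v=\beta\delta$ and define
$$c(v,\gamma)=\min_{(o,y,w,p)}\{vo+\gamma y+p\},$$
where the minimum is over the menu. The next lemma describes best responses in terms of $c$. Subscripts of $c$ denote partial derivatives.

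**Lemma 1.** *The function $c$ is concave, nondecreasing and Lipschitz, and $c\le\min\{v,\gamma\}$. The pass chosen by almost every traveler satisfies*
$$o=c_v,\qquad y=c_\gamma,\qquad p=c-vc_v-\gamma c_\gamma\le cw.\tag{2}$$
*An equilibrium with $\delta\le0$ has $R\le0$.*

*Proof.* The function $c$ is a minimum of affine functions with slopes in $[0,1]$, two of which are $v$ and $\gamma$. It is differentiable almost everywhere, and at such points every minimizing affine function has the same gradient as $c$. Since $vo+\gamma y\ge c(o+y)$, we have $p\le cw$. If $\delta\le0$, comparison with the ordinary lane gives $p\le\beta\delta(1-o)-\gamma y\le0$. ∎

Our bounds will apply to every equilibrium of a general menu. For carpool passes, uniqueness follows from the same monotonicity as for posted tolls [1, 2].

**Lemma 2.** *Let $(k,p)\ne(0,0)$, and let $q(d),s(d)$ be the shares when travelers facing $M(k,p)$ respond optimally to a latency difference $d$. The equilibrium shares exist and are unique, and $\delta>0$. If $d\le C_\delta(q(d),s(d))$, then the equilibrium has $q\ge q(d)$.*

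*Proof.* Up to a null set, a traveler leaves the ordinary lane exactly when $\beta d>\min\{\gamma,p+k\gamma\}$. The choice between the other two options does not depend on $d$. Hence $q(d)$ and $s(d)$ are continuous and nondecreasing, and they vanish for $d\le0$. By (1), the function $d-C_\delta(q(d),s(d))$ is strictly increasing. It is negative at zero and tends to infinity. Its unique zero is the equilibrium latency difference, and the last claim follows. ∎

For a posted toll $\tau$, the best response shares are
$$Q(d,\tau)=\Pr(\beta d>\tau,\ \gamma>\tau),\qquad S(d,\tau)=\Pr(\gamma<\min\{\beta d,\tau\}).$$
Both $Q$ and $Q+S=\Pr(\beta d>\min\{\gamma,\tau\})$ are nonincreasing in $\tau$. We write $R^*$ for the supremum of the equilibrium revenue over all posted tolls.

## 4 Optimal design for toll revenue

The hazard rate $h_X(x)$ of a positive random variable $X$ is its density divided by $\Pr(X>x)$, defined where this probability is positive. We make the following assumptions on preferences:

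- **(P1)** $\beta$ and $\gamma$ are independent.
- **(P2)** $xh_\beta(x)$ and $h_\gamma(x)$ are nondecreasing in $x$.

The condition on $\beta$ is the increasing generalized failure rate property [15]. It holds for uniform, lognormal, gamma, Weibull and Pareto distributions. The condition on $\gamma$ holds for every log-concave density. In particular, the model of [1] satisfies (P1) and (P2).

In the next two lemmas we assume (P1) and (P2), and fix an equilibrium of an arbitrary menu with $\delta>0$. Let $h_1$ and $h_2$ be the hazard rates of $v=\beta\delta$ and $\gamma$. Let $b\le\infty$ be the essential supremum of $\min\{v,\gamma\}$, so that $c<b$ almost surely. By (P2), $\gamma$ has finite mean. Since prices are bounded, $c$, $vc_v$ and $\gamma c_\gamma$ are integrable.

The first lemma shows that a posted toll would be optimal if $\delta$ were fixed and each solo HOT trip cost the authority $\lambda$.

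**Lemma 3.** *For every $\lambda\ge0$,*
$$R-\lambda q\le\sup_{\tau\ge\lambda}\,(\tau-\lambda)\,Q(\delta,\tau).$$

*Proof.* By (2), $p-\lambda w\le0$ where $c\le\lambda$. Substituting $w=1-c_v-c_\gamma$ elsewhere gives
$$R-\lambda q\le\mathbb E\Big[\big(c-\lambda-(v-\lambda)c_v-(\gamma-\lambda)c_\gamma\big)\mathbf 1_{\{c>\lambda\}}\Big].\tag{3}$$
For $x>\lambda$, put $e_i(x)=(x-\lambda)h_i(x)=(1-\lambda/x)\,xh_i(x)$. By (P2), these functions are nonnegative and nondecreasing. Let $H_i(z)=\int_\lambda^{\max\{z,\lambda\}}e_i(x)\,dx$.

Fix $\gamma$, and let $\bar F$ be the survival function of $v$. By independence and $c\le v$,
$$\begin{aligned}
\mathbb E_v\big[(v-\lambda)c_v\mathbf 1_{\{c>\lambda\}}\big]
&=\int e_1(v)\,c_v\mathbf 1_{\{c>\lambda\}}\bar F(v)\,dv\\
&\ge\int e_1(c)\,c_v\mathbf 1_{\{c>\lambda\}}\bar F(v)\,dv=\mathbb E_v[H_1(c)].
\end{aligned}$$
The last equality holds because the integrand is $\bar F$ times the derivative of $v\mapsto H_1(c(v,\gamma))$, a function that vanishes at $v=0$. The same argument with the variables exchanged bounds the $\gamma$ term below by $\mathbb E[H_2(c)]$.

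Inserting both bounds in (3), and then using $c\le\min\{v,\gamma\}$, we obtain
$$R-\lambda q\le\mathbb E\int_\lambda^{\max\{c,\lambda\}}(1-e_1-e_2)\,dx\le\int_\lambda^bQ(\delta,x)\,(1-e_1-e_2)^+\,dx.$$
By independence,
$$\frac{d}{dx}\big[(x-\lambda)Q(\delta,x)\big]=Q(\delta,x)\big(1-e_1(x)-e_2(x)\big).\tag{4}$$
The last factor is nonincreasing. Hence the integral of the positive part of (4) equals the stated supremum. ∎

Lemma 3 does not settle the question, because a menu might raise $\delta$ by luring carpoolers out of the HOT lane. The second lemma rules this out. At a given $\delta$, a menu produces at least as much carpooling as a posted toll equal to its revenue per solo HOT trip.

**Lemma 4.** *If $R>0$, then $q>0$, and $t=R/q$ satisfies $t<b$ and $S(\delta,t)\le s$.*

*Proof.* The first two claims follow from $p\le cw$ and $c<b$. For the third, fix $v$, let $u=\min\{v,t\}$, and define
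$$g(\gamma)=\min\{\gamma,u\}-c(v,\gamma).$$
This is what the traveler gains from the menu relative to the posted toll $t$. Since $v$, $\gamma$ and $t$ are all at least $\min\{\gamma,u\}$,
$$p-tw=c-(vo+\gamma y+tw)\le-g.$$
Averaging over all travelers gives $\mathbb E[g]\le tq-R=0$.

Next, $g'(\gamma)=\mathbf 1_{\{\gamma<u\}}-c_\gamma$ is nonnegative below $u$ and nonpositive above $u$. Let $\bar G$ be the survival function of $\gamma$. Because $h_2$ is nondecreasing and $g(0)\ge0$,
$$\mathbb E_\gamma[g']=\int h_2\,g'\,\bar G\le h_2(u)\int g'\,\bar G=h_2(u)\big(\mathbb E_\gamma[g]-g(0)\big)\le h_2(u)\,\mathbb E_\gamma[g].$$
If $v\ge t$, then $u=t$. If $v<t$, then $g=\min\{\gamma,v\}-c\ge0$ and $h_2(u)\le h_2(t)$. In both cases $\mathbb E_\gamma[g']\le h_2(t)\,\mathbb E_\gamma[g]$. Averaging over $v$ yields
$$S(\delta,t)-s=\mathbb E[g']\le h_2(t)\,\mathbb E[g]\le0.\qquad∎$$

**Theorem 1.** *Under (A1), (A2), (P1) and (P2), every equilibrium of every menu has $R\le R^*$.*

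*Proof.* We may assume $R>0$, so $\delta>0$ by Lemma 1. Let $t=R/q$. By Lemma 4, $S(\delta,t)\le s$.

*Case 1: $Q(\delta,t)\ge q$.* By continuity, there is $d\in(0,\delta]$ with $Q(d,t)=q$. Also $S(d,t)\le S(\delta,t)\le s$. By (1),
$$C_\delta\big(Q(d,t),S(d,t)\big)\ge C_\delta(q,s)=\delta\ge d.$$
By Lemma 2, a share of at least $q$ pays the posted toll $t$ in its equilibrium. Hence $R^*\ge tq=R$.

*Case 2: $Q(\delta,t)<q$.* For every $\tau\ge t$, we have $Q(\delta,\tau)<q$ and $Q(\delta,\tau)+S(\delta,\tau)<q+s$. By (1) and Lemma 2,
$$R^*\ge\sup_{\tau\ge t}\tau Q(\delta,\tau).\tag{5}$$

Let $h=h_1+h_2$, and suppose that $th(t)>1$. Then $\lambda=t-1/h(t)$ lies in $(0,t)$, and (4) shows that $t$ maximizes $(\tau-\lambda)Q(\delta,\tau)$. Lemma 3 gives
$$(t-\lambda)q=R-\lambda q\le(t-\lambda)Q(\delta,t),$$
which contradicts the assumption of this case.

Therefore $th(t)\le1$. By (4) with $\lambda=0$, the function $\tau Q(\delta,\tau)$ is nondecreasing on $[0,t]$. The supremum in (5) thus equals the supremum over all $\tau\ge0$, which is at least $R$ by Lemma 3. ∎

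Independence cannot be dropped, even if we only ask for approximate optimality.

**Proposition 1.** *Fix latencies satisfying (A1) and (A2). For every sufficiently large $n$, there are a joint density satisfying (P2) and a subsidy-free menu with $n$ additional passes such that an equilibrium exists, and every equilibrium has $R\ge nR^*/8>0$.*

*Proof.* Choose the unit of time so that $C_\delta(0,0)=1$. Let $K=2^{n+3}$ and $\eta=1/(2K^n)$. Let $\Pr(\beta>x)=\min\{1,\eta/x\}$, and let $\gamma$ be uniform on $[0,1/\eta]$. These marginals satisfy (P2).

For $0\le i<n$, call the travelers with $2^i<\beta\le2^{i+1}$ class $i$. This class has mass $\eta2^{-i-1}$. Draw its disutilities uniformly from $[K^{i+1},2K^{i+1}]$. These intervals are disjoint subsets of $[0,1/\eta]$, and the density used on each is below $\eta$. We can therefore give the other travelers the remaining density of $\gamma$, independently of their $\beta$.

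Since $\delta\le1$ always, a posted toll earns at most $\tau\Pr(\beta>\tau)\le\eta$. Small tolls earn a positive amount, so $0<R^*\le\eta$.

Now offer the carpool passes with $k_i=K^{-i-1}/16$ and $p_i=2^i/4$. For $\delta\le1$, a traveler who leaves the ordinary lane has $\beta\ge1/4$ or $\gamma\le1/4$, so $q+s\le5\eta$. For large $n$, this forces $C_\delta(q,s)\in[1/2,1]$. The shares are continuous in $\delta>0$, so an equilibrium exists, and every equilibrium has $\delta\ge1/2$.

For class $i$, pass $i$ costs at most $1/8+2^i/4<2^i/2$. Both free options cost more than $2^i/2$, and so does every pass $j<i$, since $k_j\gamma\ge K/16$. Thus class $i$ pays at least $p_i$, and
$$R\ge\sum_{i=0}^{n-1}\eta2^{-i-1}p_i=n\eta/8.\qquad∎$$

## 5 Optimal design for travel time and revenue

In this section, $(\beta,\gamma)$ is uniform on $[0,\bar\beta]\times[0,\bar\gamma]$, as in [1], and menus are subsidy-free.

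No equilibrium has $\delta<0$, because everyone would then take the ordinary lane. If $\delta=0$, then $s=R=0$, and the same shares arise in an equilibrium of $M(0,0)$. The proofs below therefore need only treat $\delta>0$, in which case $\sigma_o>0$.

Put $\bar v=\bar\beta\delta$, and define
$$\varphi(v)=c(v,\bar\gamma),\qquad\psi(\gamma)=c(\bar v,\gamma),\qquad m=c(\bar v,\bar\gamma)\le\min\{\bar v,\bar\gamma\}.$$
The next lemma uses the integration by parts that is standard in multidimensional screening (see, e.g., [9]).

**Lemma 5.** *For any subsidy-free menu, the best responses to $\delta>0$ satisfy*
$$s=\frac{\mathbb E[\varphi]}{\bar\gamma},\qquad\sigma_o=\frac{\mathbb E[\psi]}{\bar v},\qquad R=3\,\mathbb E[c]-\mathbb E[\varphi]-\mathbb E[\psi].\tag{6}$$
*Moreover, on $[0,\bar v]\times[0,\bar\gamma]$,*
$$c\le\min\{\varphi,\psi\},\qquad\varphi(v)\le\min\{v,m\},\qquad m\gamma/\bar\gamma\le\psi(\gamma)\le\min\{\gamma,m\}.\tag{7}$$

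*Proof.* Since $0\le c\le\min\{v,\gamma\}$, the function $c$ vanishes on both axes. Integrating (2) gives the two shares. Integration by parts gives $\mathbb E[vc_v]=\mathbb E[\psi]-\mathbb E[c]$ and $\mathbb E[\gamma c_\gamma]=\mathbb E[\varphi]-\mathbb E[c]$, and hence the formula for $R$. The bounds (7) follow from Lemma 1 by monotonicity and concavity. ∎

The next theorem uses one more assumption, which holds for the Bureau of Public Roads (BPR) latencies used in [1]:

- **(A3)** $C_o(x)=\ell(x/(1-\rho))$ and $C_h(x)=\ell(x/\rho)$, where $\ell$ is convex and continuously differentiable.

**Theorem 2.** *Assume uniform preferences and (A1)–(A3). For every equilibrium of a subsidy-free menu, some $M(k,p)$ has an equilibrium with $T'\le T$ and $R'\ge R$.*

*Proof.* Since $\sigma_o>0$, we have $m>0$. By (7), there are unique $t_1,t_2\in(0,m]$ with
$$\mathbb E\min\{v,t_1\}=\mathbb E[\varphi],\qquad\mathbb E\min\{\gamma,t_2\}=\mathbb E[\psi].$$
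By (6), at the given $\delta$ the posted toll $t_1$ reproduces $s$, and the posted toll $t_2$ reproduces $\sigma_o$.

*Case 1: $t_1\ge t_2$.* For $p\in[0,t_1]$, let $k=(t_1-p)/\bar\gamma\in[0,1]$. On $[0,\bar v]\times[0,\bar\gamma]$, the functions $\varphi,\psi,c$ of the menu $M(k,p)$ are
$$\hat\varphi(v)=\min\{v,t_1\},\qquad\hat\psi(\gamma)=\min\{\gamma,p+k\gamma\},\qquad\hat c=\min\{\hat\varphi,\hat\psi\}.$$
At $p=0$, we have $\mathbb E[\hat\psi]=t_1/2\le m/2\le\mathbb E[\psi]$. At $p=t_1$, we have $\mathbb E[\hat\psi]\ge\mathbb E[\psi]$, because $t_1\ge t_2$. Choose $p$ with $\mathbb E[\hat\psi]=\mathbb E[\psi]$. By (6), $M(k,p)$ reproduces both shares, so it has an equilibrium with the same $\delta$ and the same $T$. It remains to show that $\mathbb E[\hat c]\ge\mathbb E[c]$.

Each of the differences $\hat\varphi-\varphi$ and $\hat\psi-\psi$ has mean zero, and is first nonnegative and then nonpositive. Indeed, the first is nonnegative on $[0,t_1]$ and nonincreasing afterwards. The second is nonnegative on the initial interval where $\hat\psi(\gamma)=\gamma$, is convex afterwards, and ends at $t_1-m\le0$.

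We apply the cut criterion of Karlin and Novikoff [16], whose proof is short. Let $U$ be a concave function on $\mathbb R$ with right derivative $U'$, and let $v_0$ separate the two signs of $\hat\varphi-\varphi$. Since $\hat\varphi$ is nondecreasing,
$$U(\varphi)-U(\hat\varphi)\le U'(\hat\varphi)(\varphi-\hat\varphi)\le U'(\hat\varphi(v_0))(\varphi-\hat\varphi).$$
Thus $\mathbb E\,U(\varphi)\le\mathbb E\,U(\hat\varphi)$, and the same holds for $\psi$. The minimum is concave in each argument, and $v$ and $\gamma$ are independent. Hence
$$\mathbb E[c]\le\mathbb E\min\{\varphi,\psi\}\le\mathbb E\min\{\hat\varphi,\psi\}\le\mathbb E\min\{\hat\varphi,\hat\psi\}=\mathbb E[\hat c].$$

*Case 2: $t_1<t_2$.* We show that a posted toll suffices. At the given $\delta$, the carpool and ordinary shares both increase strictly with the toll on $[0,\min\{\bar v,\bar\gamma\}]$. Hence $Q(\delta,t_1)>q>Q(\delta,t_2)\ge0$, and some $\tau^*\in(t_1,t_2)$ has $Q(\delta,\tau^*)=q$ and $S(\delta,\tau^*)>s$. The same monotonicity and Lemma 4 give $R\le t_1q$.

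For $\tau\in[t_1,\tau^*]$, define $d(\tau)$ by
$$Q(d(\tau),\tau)=\Big(1-\frac{\tau}{\bar\beta\,d(\tau)}\Big)\Big(1-\frac\tau{\bar\gamma}\Big)=q,$$
and put $\tilde s(\tau)=S(d(\tau),\tau)$. Both functions are continuous and nondecreasing, and $d(\tau^*)=\delta$. Since $\tilde s(t_1)\le s<\tilde s(\tau^*)$, some $\tau^\circ$ has $\tilde s(\tau^\circ)=s$.

The function $d(\tau)-C_\delta(q,\tilde s(\tau))$ is nonpositive at $\tau^\circ$ and positive at $\tau^*$. A zero $\tau$ between them gives a posted toll equilibrium with solo share $q$ and carpool share $s'\ge s$. Its revenue is $\tau q\ge t_1q\ge R$.

To compare travel times, increase the carpool share from $s$ to $s'$ with $q$ fixed. Along this path $C_\delta\ge d(\tau)>0$, so $x_h/\rho<x_o/(1-\rho)$. By (A3), $z\ell'(z)$ is nondecreasing, and hence $x_hC_h'\le x_oC_o'$. Therefore
$$\frac{\partial T}{\partial s}=-C_\delta+\frac{(q+s)D}{A}\,C_h'-x_oC_o'\le-C_\delta+x_hC_h'-x_oC_o'<0.\qquad∎$$

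Theorem 2 reduces the design problem over all subsidy-free menus to the two parameters $(k,p)$. By Theorem 1, the revenue end of the Pareto front can be reached with $k=0$. We now show that the least travel time can be reached with $p=0$.

**Theorem 3.** *Assume uniform preferences, (A1) and (A2). For every equilibrium of a subsidy-free menu, some $M(k,0)$ has an equilibrium in which $C_o$, $C_h$ and $T$ are no larger. If the original menu is a posted toll $\tau>0$ with $q>0$, then all three can be made strictly smaller.*

*Proof.* By (6), the ordinary and carpool shares under $M(k,0)$ at the given $\delta$ are
$$\sigma_o(k)=\frac{\mathbb E\min\{\bar v,k\gamma\}}{\bar v},\qquad s(k)=\frac{\mathbb E\min\{v,k\bar\gamma\}}{\bar\gamma}.$$
Both are continuous and vanish at $k=0$. The first is strictly increasing, and the second is nondecreasing.

Let $k_0=m/\bar\gamma$. By (7), we have $\sigma_o(k_0)\le\sigma_o\le\sigma_o(1)$ and $s\le s(k_0)$. Choose $k_1\in[k_0,1]$ with $\sigma_o(k_1)=\sigma_o$. Then $s(k_1)\ge s$, so by (1) the shares at $k_1$ induce a latency difference of at least $\delta$. As $k\to0$, the induced difference tends to $C_\delta(1,0)<0$. Some $k\in(0,k_1]$ therefore induces exactly $\delta$, and gives an equilibrium.

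In this equilibrium $\sigma_o(k)\le\sigma_o$, so $C_o$ is no larger than before. The same follows for $C_h=C_o-\delta$ and for $T=C_h+\sigma_o\delta$.

For a posted toll with $q>0$, we have $m=\tau<\min\{\bar v,\bar\gamma\}$ and $\psi(\gamma)=\min\{\gamma,\tau\}>k_0\gamma$ on $(0,\bar\gamma)$. Hence $k_1>k_0$. Since $k_0\bar\gamma<\bar v$, this gives $s(k_1)>s$. The difference induced at $k_1$ then exceeds $\delta$, so $k<k_1$, and all three inequalities are strict. ∎

The reason for Theorem 3 is that a toll low enough to fill the HOT lane also lets travelers buy their way out of carpooling. A free pass fills the lane with travelers who must still carpool on some of their trips.

## 6 Carpool passes on California I-880

We use the I-880 values of [1]: demand of 115 and capacity of 140 vehicles per minute, a free-flow time of 22 minutes, $A=2.5$, $\bar\beta=1.5$ dollars per minute, and $\bar\gamma=8$ dollars. We take the BPR function in its usual form,
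$$\ell(z)=22\big[1+0.15\,(z/140)^4\big].$$
The formula printed in [1] places the coefficient inside the power. Theorems 1–3 apply to both versions.

For $\rho=1/2$, the table lists three designs whose equilibria have $\delta=1.2$ minutes. The entries are rounded numerical solutions of (6) and the equilibrium condition.

| Design | $k$ | $p$ (dollars) | $\sigma_o$ | $s$ | $T$ (minutes) | $R$ (dollars per traveler) |
|---|---|---|---|---|---|---|
| Posted toll | 0 | 1.02 | 0.531 | 0.091 | 23.345 | 0.39 |
| Priced pass | 0.080 | 0.66 | 0.528 | 0.104 | 23.309 | 0.26 |
| Free pass | 0.238 | 0 | 0.527 | 0.113 | 23.283 | 0 |

With all lanes open to everyone, $T=23.502$ minutes. The posted toll in the table saves about 0.16 minutes per traveler, which is numerically close to the largest saving from a posted toll at this capacity allocation. The free pass saves about 0.22 minutes. It grants roughly three solo HOT trips for each carpool trip.

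## 7 Concluding remarks

We have compared the posted toll of [1] with all menus of priced lotteries over the same three actions on a single segment. For independent preferences satisfying (P2), the posted toll maximizes revenue. For uniform preferences and subsidy-free menus, travel time is minimized without using money, and under (A3) single carpool passes attain the whole Pareto front.

Two questions remain open. We do not know whether Theorem 1 holds when $\gamma$, like $\beta$, has only a nondecreasing generalized hazard rate. We have also not determined the Pareto front for non-uniform preferences, or when the authority may pay travelers to carpool.
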